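# A Sharp Limit on Image Recovery by Guided Backpropagation in Deep, Infinitely Wide Random CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Zhang and Patel (2018) explained guided backpropagation (GBP) as image recovery, under the assumption that all patches of the image have the same norm. We determine how much recovery survives without it. Our model is a bias-free ReLU convolutional network (CNN) with Gaussian weights, a fixed filter size, stride one and circular padding, whose common width tends to infinity. We construct an image that is asymptotically orthogonal to its visualization at every depth. We also find the optimal error, measured by the relative entropy between the pixel energies of image and visualization. Over $D$-dimensional images with $d$ pixels whose patch norms differ by at most a factor $d$, the worst error at depth $L$ is $\log d-\alpha\log\min(d,L^{D/2})+O(\log\log d)$. The exponent $\alpha\approx0.814$ depends on neither the filter size nor $D$. In the same model, depth alone amplifies a step edge polynomially.

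## 1 Introduction

A visualization of a neural network is useful only if we know what it displays. GBP (Springenberg et al., 2015) produces clean pictures, but they hardly depend on the class being explained (Mahendran & Vedaldi, 2016). Nie et al. (2018) traced this to the architecture: in a wide three-layer CNN with random weights, GBP approximately returns the input. They further argued that adding layers changes little.

Later work has concentrated on insensitivity to the class and to the weights. Adebayo et al. (2018) introduced randomization tests and compared GBP with edge detectors. Sixt et al. (2020) proved a rank-one collapse for related propagation rules, and relied on Nie et al. for the theory of GBP. Infinite-width limits are known for the forward pass of a random CNN (He et al., 2017) and have been used to study its true gradient (Xiao et al., 2018). We know of no earlier bound on how well deep GBP recovers a general image.

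The question matters because the proof of Theorem 1 of Nie et al. assumes equal patch norms. A photograph has bright and dark regions, and three-layer GBP erases the difference between them. A deep network sees both regions at once, so one may hope that depth makes the assumption unnecessary.

**Our contributions.** We show that depth helps by an exactly computable amount and never suffices. All results concern bias-free Gaussian CNNs with stride one, circular padding and equal widths, in the limit of infinite width. For images with patch-norm ratio at most $R$, we solve the limiting recursion up to constant factors at all but the lowest $O(\log^9R)$ layers. The solution yields an image that no depth recovers, and a matching guarantee for all images of polynomially bounded patch-norm ratio. At best, depth removes a fraction $\alpha\approx0.814$ of the worst-case error. We also find that the backpropagated signal is not centered, contrary to Proposition 1 of Nie et al., and that edges are amplified without any training or pooling.

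## 2 Guided Backpropagation in a Random CNN

In this section we fix the model and the error measure, and then look at the three-layer case.

### 2.1 Formal Definitions

An image is a real function $x$ on the torus $(\mathbb Z/n\mathbb Z)^D$, which has $d=n^D\ge16$ pixels. Filters are supported on $\Omega=\{-k,\dots,k\}^D$, where $k\ge1$ and $n>2k$, and have size $p=|\Omega|$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $k$ and $D$.

The network has $L$ convolutional layers with $N$ channels each. With $\sigma(z)=\max(z,0)$ and $h^0=x$, it computes
$$z^l(t)=\sum_{o\in\Omega}W^l_o\,h^{l-1}(t+o),\qquad h^l=\sigma(z^l).$$
A class logit is $\sum_tV(t)^Th^L(t)$. All weights are independent centered Gaussians, with one variance per layer. GBP starts from $v^L=V$ and computes
$$u^l=\sigma(v^l)\odot\mathbb I(z^l>0),\qquad v^{l-1}(t)=\sum_{o\in\Omega}(W^l_o)^Tu^l(t-o).$$
The visualization is $v^0$. The three-layer CNN is the case $L=1$.

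Let $Pu(t)=p^{-1}\sum_{o\in\Omega}u(t+o)$ and $\Delta=P-I$. Put $q_0=x^2$ and $q_l=P^lq_0$, so that $pq_1(t)$ is the squared norm of the patch at $t$. For $R\ge16$, let $\mathcal X_R$ be the set of images whose patch norms are positive and within a factor $R$ of each other. We write
$$\mathcal V=\min(d,L^{D/2}).$$
This is the order of the volume of the effective receptive field (Luo et al., 2016).

The scale of a visualization is arbitrary, so we compare energy distributions $\mu_x=x^2/\|x\|^2$. The error of a visualization $s$ is
$$\mathrm{KL}(\mu_x\|\mu_s)=\sum_t\mu_x(t)\log\frac{\mu_x(t)}{\mu_s(t)}.$$
The limiting visualizations below have the same signs as $x$. Hence the error vanishes exactly when $s$ is a positive multiple of $x$.

### 2.2 The Three-Layer Case

Before assuming equal patch norms, Nie et al. obtain the limit $x\cdot P(q_1^{-1/2})$ for $L=1$. No pixel of this image exceeds $\sqrt p$ in magnitude, however bright it is in $x$. This loss of contrast is what depth would have to repair.

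## 3 Theoretical Results

We first derive the infinite-width limit and solve it. We then bound recovery from both sides, and finally turn to edges.

### 3.1 The Infinite-Width Limit

Let $\zeta,\zeta'$ be independent standard Gaussians. For $A,T\ge0$, put $U=\sigma(A\zeta+T\zeta')\,\mathbb I(\zeta>0)$ and
$$F_0(A,T)=2\,\mathbb E[\zeta U],\qquad G_0(A,T)=(2\,\mathbb E U^2)^{1/2}.$$
The equation $F_0(c,1)=c\,G_0(c,1)$ has a unique positive root $c\approx0.7244$ (Appendix B). Define
$$\theta=\frac{\pi c^3(1+c^2)}{1+\pi c^3(1+c^2)}\approx0.6455,\qquad \alpha=\frac{\theta(3-2\theta)}{2-\theta}\approx0.814 .$$
Note that $1-\alpha=2(1-\theta)^2/(2-\theta)>0$.

Normalize $F(a,b)=F_0(ca,b)/F_0(c,1)$ and $G(a,b)=G_0(ca,b)/G_0(c,1)$. Starting from $a_L=0$ and $b_L=1$, define functions on the torus by
$$f_l=F(a_l,b_l),\quad g_l=G(a_l,b_l),\quad a_{l-1}=\sqrt{q_{l-1}}\;P\!\left(\frac{f_l}{\sqrt{q_l}}\right),\quad b_{l-1}=\sqrt{P(g_l^2)}. \tag{1}$$
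Finally, set $s=\operatorname{sign}(x)\,a_0$.

**Lemma 1.** *Fix $L$ and an image with no zero patch. As $N\to\infty$, $v^0/\|v^0\|\to s/\|s\|$ in probability.*

*Proof.* See Appendix A. □

Here $a_l$ measures the part of $v^l$ aligned with the activations, and $b_l$ measures independent noise. If patch norms are equal, then $s$ is a multiple of $x$ at every depth, in agreement with Nie et al.

Their Proposition 1, however, treats the entries of $v^1$ as i.i.d. and centered. For $L\ge2$ we have $a_1>0$, and Eq. (4) below shows that the channel mean of $v^1(t)$ remains comparable to its standard deviation as $N\to\infty$. The interplay of the two parts determines $\alpha$.

### 3.2 Solving the Recursion

Let $(X_j)$ be the random walk with transition operator $P$, and define
$$B_l(t)^{2-\theta}=\mathbb E\left[\left(\frac{q_l(t)}{q_L(X_L)}\right)^{\theta/2}\exp\Big(-\theta(1-\theta)\sum_{j=l}^{L-1}\Delta\log q_j(X_j)\Big)\,\middle|\,X_l=t\right]. \tag{2}$$

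**Theorem 1.** *There is a constant $C_0$ with the following property. Let $x\in\mathcal X_R$ and $\ell=\min(L,\lceil C_0\log^9R\rceil)$. Then, for $\ell\le l\le L$,*
$$C^{-1}B_l\le f_l,\,g_l\le CB_l .$$

*Proof.* See Appendix D. □

The constants do not grow with the depth or the image size. Two exact inequalities, proved in Appendix B, will carry our estimates through the lowest $\ell$ layers.

### 3.3 The Limits of Image Recovery

#### 3.3.1 An Image That No Depth Recovers

The example is one bright pixel on a gray background.

**Theorem 2.** *Let $1\le K\le d$ and $x(t)=(1+Kd\,\mathbb I(t=0))^{1/2}$. Then $x\in\mathcal X_d$ and $\mu_x(0)\ge1-1/K$, whereas at every depth*
$$\mu_s(0)\le(\log d)^C\,K^\theta\,\mathcal V^\alpha/d .$$
*In particular, at every depth:*

1. *for $K=\log d$, we have $\mathrm{KL}(\mu_x\|\mu_s)\ge\log d-\alpha\log\mathcal V-C\log\log d$;*
2. *for $K=d^{(1-\alpha)/(1+\theta)}$, the cosine between $x$ and $s$ is at most $(\log d)^Cd^{-(1-\alpha)/(2+2\theta)}$.*

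*Proof.* See Appendix E. □

These images do not depend on $L$ or on the weights. In both cases one pixel carries almost all the energy of the input and a vanishing share of the energy of the visualization.

#### 3.3.2 A Matching Guarantee

No image in $\mathcal X_d$ has substantially larger error than the first example.

**Theorem 3.** *For every $x\in\mathcal X_R$ and every depth,*
$$\begin{aligned}\mathrm{KL}(\mu_x\|\mu_s)&\le(1-\alpha)\,\mathrm{KL}(\mu_x\|\mathrm{unif})+\alpha\,\mathrm{KL}(P^L\mu_x\|\mathrm{unif})+C\log\log R\\ &\le\log d-\alpha\log\mathcal V+C'\log\log R .\end{aligned}$$

*Proof.* See Appendix F. □

Together, Theorems 2 and 3 give our main result. Uniformly in $L\ge1$,
$$\sup_{x\in\mathcal X_d}\mathrm{KL}(\mu_x\|\mu_s)=\log d-\alpha\log\min(d,L^{D/2})+O(\log\log d). \tag{3}$$
To leading order, the worst error is $\log d$ for the three-layer CNN and $(1-\alpha)\log d$ for the best depth. Reaching the latter requires $L\ge n^{2-o(1)}$, although receptive fields cover the image once $L\ge n/(2k)$.

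### 3.4 Edges

Nie et al. attribute the suppression of featureless patches to trained filters. In the present model it also arises from depth, even when the patch norms are nearly equal.

**Theorem 4.** *Fix $M>1$, and let $n\ge12kL$ be even. Let $x(t)=M$ for $0\le t_1<n/2$ and $x(t)=1$ otherwise. There are $\gamma,C>0$, depending only on $M,k,D$, such that*
$$s(0)/s(t)\ge L^\gamma/C$$
*for every pixel $t$ farther than $2kL$ from all pixels of the other gray level.*

*Proof.* See Appendix G. □

Thus, if the visualization is scaled to have maximum one, the interiors of both regions fade to zero as $L$ grows.

## 4 Conclusions

For infinitely wide stride-one random CNNs, we found how far image recovery by GBP extends beyond equal patch norms. Depth restores part of the lost contrast, and Eq. (3) gives the optimal amount. The width tends to infinity first, and we give no rate in $N$. Strides, pooling and trained weights are not covered. The optimal exponent for the cosine, as opposed to the relative entropy, remains open.

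# Appendix

Throughout, $r_l=\frac12\log q_l$, $\kappa=2-\theta$ and $\beta=\theta/\kappa$. We use the identities
$$\alpha=2\theta-\beta=\beta(3-2\theta),\qquad \theta(1+\beta)=2\beta,\qquad \tfrac\theta2+\theta(1-\theta)=\tfrac{\kappa\alpha}2 .$$
Eqs. (1) and (2) do not change when $x$ is rescaled.

## A Proof of Lemma 1

We use Gaussian conditioning, as in Bayati & Montanari (2011) and Yang (2019). Rescaling a layer preserves the direction of $v^0$. So take variance $1/p$ for $W^1$, variance $2/(pN)$ for the other $W^l$, and variance $1$ for $V$.

View $z^l,h^l,u^l,v^l$ as $N\times d$ matrices. Error terms refer to the Frobenius norm and hold in probability. Put $A_l=c\,G_0(c,1)^{L-l}a_l$ and $T_l=G_0(c,1)^{L-l}b_l$. These satisfy (1) with $F_0,G_0$ in place of $F,G$.

**Forward pass.** The rows of $z^1$ are i.i.d. $\mathcal N(0,Q_1)$, where $Q_1$ has diagonal $q_1$. For $l\ge2$, let $Y_l$ be the $pN\times d$ matrix of patches of $h^{l-1}$. For $pN\ge d$, take a polar decomposition $\sqrt{2/(pN)}\,Y_l=O_l\hat Q_l^{1/2}$, where $O_l$ has orthonormal columns. We may generate the weights as
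$$W^l=\sqrt{2/(pN)}\,\big(\xi_lO_l^T+\tilde W_l(I-O_lO_l^T)\big),$$
with independent standard Gaussian matrices $\xi_l,\tilde W_l$.

Then $z^l=\xi_l\hat Q_l^{1/2}$, so the forward pass involves no $\tilde W_l$. By induction and the law of large numbers, $\hat Q_l$ converges to a deterministic $Q_l$ with diagonal $q_l$.

**Backward pass.** We show by downward induction that
$$v^l=h^l\operatorname{diag}(A_l/\sqrt{q_l})+E_l\Sigma_l^{1/2}+o(\sqrt N). \tag{4}$$
Here $\Sigma_l$ is deterministic with diagonal $T_l^2$, and $E_l$ is standard Gaussian and independent of $W^1,\xi_2,\dots,\xi_L$. For $l=L$, take $E_L=V$.

Assume (4). Up to $o(\sqrt N)$, the matrix $u^l$ has i.i.d. rows with entries
$$U_t=\sigma\big(A_l(t)Z_t/\sqrt{q_l(t)}+Z'_t\big)\,\mathbb I(Z_t>0),$$
where $Z\sim\mathcal N(0,Q_l)$ and $Z'\sim\mathcal N(0,\Sigma_l)$ are independent. Indeed, each $Z_t$ has a density, so replacing $\hat Q_l$ by $Q_l$ changes $o(N)$ indicators. By uniform integrability, the affected rows have total squared norm $o(N)$.

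Let $\Lambda_l=\operatorname{diag}(F_0(A_l,T_l)/(2\sqrt{q_l}))$. For $l\ge2$, Gaussian regression on $Z_t$ gives $N^{-1}\xi_l^Tu^l\to Q_l^{1/2}\Lambda_l$. Since $\tilde W_l$ is independent of $(u^l,O_l)$, we also have $O_l^T\tilde W_l^Tu^l=O(\sqrt N)$. Hence
$$(W^l)^Tu^l=\tfrac2p\,Y_l\Lambda_l+\sqrt{2/(pN)}\,\tilde W_l^Tu^l+o(\sqrt N).$$
Now sum over offsets to form $v^{l-1}$. The first term gives $h^{l-1}\operatorname{diag}(A_{l-1}/\sqrt{q_{l-1}})$. Conditionally on $u^l$, $W^1$ and all $\xi_j$, the second gives i.i.d. centered Gaussian rows with covariance
$$\frac2{pN}\sum_{o}u^l(t-o)^Tu^l(t'-o).$$
This converges to a deterministic matrix with diagonal $P(G_0(A_l,T_l)^2)=T_{l-1}^2$. Enlarging the probability space if the covariance is singular, we obtain (4) at $l-1$.

At $l=1$, the same regression applied to the rows of $W^1$ gives
$$v^0/N\to\tfrac12\,x\,P\big(F_0(A_1,T_1)/\sqrt{q_1}\big),$$
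which is a positive multiple of $s$. □

## B Two Exact Inequalities

Put
$$\omega(y)=\tfrac\pi2+\arctan y,\qquad m(y)=1+y\,\omega(y),\qquad w(y)=(1+y^2)\,\omega(y)+y .$$
Integration in polar coordinates gives $F_0(y,1)=m(y)/\pi$ and $G_0(y,1)^2=w(y)/\pi$. Also $m'=\omega+y/(1+y^2)$ and $w'=2m$.

Both $F_0$ and $G_0$ are convex and homogeneous of degree one, by their definitions. They are nondecreasing in both arguments, because $m',w'>0$, $m-ym'=1/(1+y^2)$ and $w-ym=\omega$. Moreover $G_0\le A+T\le\pi F_0$, so $g_l\le Cf_l$.

The equation for $c$ reads $(\omega+1/y)^2=\pi w$. The left side decreases and the right side increases, so there is at most one root. The function $m^2-\pi y^2w$ exceeds $0.05$ at $y=0.72$ and is below $-0.07$ at $y=0.73$. Hence $0.72<c<0.73$.

Let $\lambda_1=\partial_aF(1,1)$ and $\lambda_2=\partial_aG(1,1)$. Both lie in $(0,1)$, and
$$1-\lambda_1=\frac1{(1+c^2)m(c)},\qquad\lambda_2=\frac{\pi c^3}{m(c)},\qquad\text{so}\quad\theta\lambda_1+(1-\theta)\lambda_2=\theta. \tag{5}$$

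**Lemma 2.** *Let $e_l=\theta f_l^2+(1-\theta)g_l^2$ and $\Phi_l=\theta\log f_l+(1-\theta)\log g_l$. Let $S$ be a set of pixels and $S_l$ its $kl$-neighborhood in the maximum norm. For $1\le l\le L$,*
$$\theta\sum_Ss^2\le\sum_{S_l}e_l. \tag{6}$$
*In particular, $\|s\|^2\le Cd$. Moreover, wherever $x\ne0$,*
$$\log|s|\ge r_0-(1-\theta)Pr_1+P^l(\Phi_l-\theta r_l)-C. \tag{7}$$

*Proof.* We first show that
$$\theta F(a,b)^2+(1-\theta)G(a,b)^2\le\theta a^2+(1-\theta)b^2. \tag{8}$$
By homogeneity take $b=1$. Put $y=ca$ and $\rho=1/(c+c^3)$. The left side is $\theta(m^2+\rho w)/m(c)^2$, and the derivative of $m^2+\rho w$ with respect to $y^2$ is
$$J(y)=\Big(\omega+\frac1y\Big)\Big(\omega+\frac y{1+y^2}+\rho\Big).$$
Since $J(c)=m(c)^2/c^2$, the two sides of (8) have the same value and slope at $y=c$. It therefore suffices to prove $J\ge J(c)$ on $(0,c)$ and $J\le J(c)$ on $(c,\infty)$. We have
$$y^2(1+y^2)J'(y)=\frac{(y^2-1)\omega+y}{1+y^2}-\rho .$$
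The right side has derivative $4y\omega/(1+y^2)^2>0$ and equals $\frac12-\rho<0$ at $y=1$. So $J$ decreases up to a point beyond $c$ and then increases. Finally, $0.72<c<0.73$ gives
$$J(c)\ge\big(\omega(0.73)+1/0.73\big)^2>12.75>\pi(\pi+\rho)=J(\infty).$$
This proves (8).

By Jensen's inequality, $a_{l-1}^2\le q_{l-1}P(f_l^2/q_l)$. Since $P$ is symmetric and $Pq_{l-1}=q_l$, it follows that $\sum_Sa_{l-1}^2\le\sum_{S_1}f_l^2$. Likewise $\sum_Sb_{l-1}^2\le\sum_{S_1}g_l^2$. Iterating with (8) gives (6).

By convexity, homogeneity and the AM–GM inequality, $F\ge\lambda_1a+(1-\lambda_1)b\ge a^{\lambda_1}b^{1-\lambda_1}$. The same holds for $G$ with $\lambda_2$. By (5) and concavity of the logarithm, for $l\ge2$,
$$\Phi_{l-1}\ge\theta\log a_{l-1}+(1-\theta)\log b_{l-1}\ge\theta r_{l-1}+P(\Phi_l-\theta r_l).$$
Since $g_1\le Cf_1$, we also have $\log|s|\ge r_0+P(\Phi_1-r_1)-C$. Iterating gives (7). □

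## C Regularity of the Forward Pass

Call a function *$\varepsilon$-regular of order $m$* if its iterated coordinate differences of order $i$ are $O(\varepsilon^i)$ for $1\le i\le m$.

For small $\varepsilon$, a function $u$ has this property if and only if the $i$-th differences of $e^u$ at each $t$ are $O(\varepsilon^ie^{u(t)})$ for $1\le i\le m$. Indeed, by Newton's formula, regularity says that for bounded $h$, the increment $u(t+h)-u(t)$ equals a polynomial in $\varepsilon h$ up to $O(\varepsilon^m)$, with bounded coefficients and no constant term. Such expansions are preserved by $z\mapsto e^z-1$ and $z\mapsto\log(1+z)$. In particular, $\log\mathbb Ee^u$ is regular whenever the random function $u$ is regular with deterministic constants.

Put $\eta_l=\sqrt{\log(Rl)/l}$ and $l_0=\lceil C_0\log^9R\rceil$, with $C_0$ large. Part (b) below is a discrete form of the inequality of Li & Yau (1986).

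**Lemma 3.** *Let $x\in\mathcal X_R$.*

*(a) For $l\ge l_0$, $r_l$ is $\eta_l$-regular of order $5$.*

*(b) For $l\ge l_0$, $-\Delta r_l\le D/(4l)+C\eta_l^3$.*

*(c) For $l\ge Cn^2$, $|\Delta r_l|\le Cn^{-2}e^{-l/(Cn^2)}$.*

*(d) Every entry of $P^L$ is at most $C/\mathcal V$.*

*Proof.* Scale $x$ so that $\min q_1=1$. Then $q_l\ge1$ for $l\geq1$, and $q_0\le pR^2$. Extend $q_0$ periodically, and let $\nu_l$ be the law of the $l$-step walk on $\mathbb Z^D$. For bounded $h$,
$$q_l(t+h)=\sum_zq_0(t-z)\,\nu_l(z+h).$$
By Hoeffding's inequality, the terms with $|z|_\infty>C_1l\eta_l$ contribute $O(l^{-3})=O(\eta_l^6)$ for a suitable $C_1$.

Consider a remaining $z$, first for $D=1$. Tilt the step law by $e^{\tau o}$ so that its mean is $z/l$. Then $\tau=O(\eta_l)$. The tilted variance is $\varsigma_\tau^2=\varsigma^2+O(\eta_l)$, where $\varsigma^2$ is the original variance. Let $\chi$ be the characteristic function of the centered tilted step. Up to a factor independent of $h$,
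$$\nu_l(z+h)=e^{-\tau h}I(h),\qquad I(h)=\frac1{2\pi}\int_{-\pi}^\pi\chi(\xi)^le^{-\mathrm i\xi h}\,d\xi .$$
Uniformly for small $\tau$ and $|\xi|\le\pi$,
$$|\chi(\xi)|\le e^{-\xi^2/C},\qquad|\chi(\xi)^l-e^{-l\varsigma_\tau^2\xi^2/2}|\le Cl|\xi|^3e^{-l\xi^2/C}.$$
Integrating gives $I(0)\asymp l^{-1/2}$ and $I^{(i)}(h)=O(l^{-i/2}I(0))$ for real $h$ and $i\le5$. It also gives
$$I'(0)/I(0)=O(1/l),\qquad I''(0)/I(0)=-1/(l\varsigma_\tau^2)+O(l^{-3/2}).$$

Take the product over coordinates. The $i$-th differences of $\nu_l$ at $z$ are then $O(\eta_l^i\nu_l(z))$, and summing over $z$ proves (a). Also, for $o\in\Omega$,
$$\nu_l(z+o)\,\nu_l(z-o)\ge\nu_l(z)^2\exp\big(-|o|^2/(l\varsigma^2)-C\eta_l^3\big).$$
By Cauchy–Schwarz and the tail bound, the same inequality holds for $q_l$ at $t$, with a larger $C$. Take logarithms and average over $o$. The mean of $|o|^2$ is $D\varsigma^2$, so $4\Delta r_l\ge-D/l-C\eta_l^3$. This is (b).

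On the torus, the eigenvalue of $P$ at frequency $\xi\in[-\pi,\pi]^D$ has modulus at most $e^{-|\xi|^2/C}$. Fourier inversion bounds the entries of $P^L$ by $d^{-1}(1+Cn/\sqrt L)^D$, which gives (d). For $l\ge Cn^2$, it shows that $d$ times the kernel of $P^l$ is at least $\frac12$ and has $i$-th differences $O(n^{-i}e^{-l/(Cn^2)})$ for $i=1,2$. The same then holds for $q_l$ divided by its mean, which gives (c). □

## D Proof of Theorem 1

We construct an approximate solution and use monotonicity, in the spirit of Barles & Souganidis (1991) and Chatterjee (2021). Eq. (2) arises from a Cole–Hopf transformation.

If $L\le l_0$, the claim concerns only $l=L$, where $B_L=1$ and $f_L,g_L$ are positive constants. So assume $L>l_0$. Put $\varepsilon_l=\log(Rl)\,\eta_l$. By the choice of $l_0$, $\varepsilon_l$ is small for $l\ge l_0$, and $\sum_{l\ge l_0}\varepsilon_l^3\le C$.

**Step 1: regularity.** Write $\phi_l=\log B_l=\beta r_l+\psi_l$. By (2),
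$$e^{\kappa\psi_L}=e^{-\theta r_L},\qquad e^{\kappa\psi_l}=e^{-2\theta(1-\theta)\Delta r_l}\,Pe^{\kappa\psi_{l+1}}. \tag{9}$$
Fix the increments of the walk and consider the function
$$-\theta r_L(X_L)-2\theta(1-\theta)\sum_{j=l}^{L-1}\Delta r_j(X_j)$$
of the starting point $X_l=t$. By symmetry of $\Omega$, the operator $\Delta$ is a combination of second differences. So by Lemma 3(a), for $i=1,2,3$, the $i$-th differences of this function are at most
$$C\eta_L^i+C\sum_{j\ge l}\eta_j^{i+2}\le C\varepsilon_l^i .$$
Hence $\psi_l$ and $\phi_l$ are $\varepsilon_l$-regular of order $3$.

**Step 2: one convolution.** Let $\Gamma(u)(t)=\frac1{2p}\sum_{o}(u(t+o)-u(t))^2$. If $u$ is $\varepsilon$-regular of order $3$, then $\Delta u$ and $\Gamma(u)$ are $O(\varepsilon^2)$ and have first differences $O(\varepsilon^3)$. For fixed $a>0$, Taylor's formula gives
$$a^{-1}\log Pe^{au}=u+\Delta u+a\Gamma(u)+O(\varepsilon^3). \tag{10}$$

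Fix $l_0\le l<L$. Write $\simeq$ for equality up to $O(\varepsilon_l^3)$, and omit the subscript $l+1$. By (10), $r\simeq r_l+\Delta r_l+2\Gamma(r_l)$. Thus $r-r_l$ has first differences $O(\varepsilon_l^3)$, so $\Delta r_l\simeq\Delta r$ and $\Gamma(r_l)\simeq\Gamma(r)$. With (9), this gives
$$r_l\simeq r-\Delta r-2\Gamma(r),\qquad \phi_l\simeq\phi+\Delta\psi+\kappa\Gamma(\psi)-\alpha\Delta r-2\beta\Gamma(r). \tag{11}$$
Apply the two averages in (1) to $e^\phi$. By (10) and (11),
$$\begin{aligned}r_l+\log Pe^{\phi-r}&\simeq\phi+S,& S&=\Delta\phi-2\Delta r-2\Gamma(r)+\Gamma(\phi-r),\\ \tfrac12\log Pe^{2\phi}&\simeq\phi+S',& S'&=\Delta\phi+2\Gamma(\phi).\end{aligned}$$
Since $\Gamma$ is quadratic and $\kappa\beta=\theta$,
$$\theta\,\Gamma(\phi-r)+2(1-\theta)\Gamma(\phi)=\kappa\Gamma(\psi)+\theta(1-\beta)\Gamma(r).$$
Comparing with (11), we obtain
$$\phi_l\simeq\phi+\theta S+(1-\theta)S'. \tag{12}$$

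Put $\delta=\delta_{l+1}=S-S'$, and define $\delta_l$ in the same way from $\phi_l,r_l$. Then $\delta=O(\varepsilon_l^2)$, with first differences $O(\varepsilon_l^3)$. By (11), $\phi_l-\phi$ and $r_l-r$ have first differences $O(\varepsilon_l^3)$, so $\delta_l\simeq\delta$.

**Step 3: the two ReLUs.** In logarithmic coordinates, $(F,G)$ is smooth and commutes with adding multiples of $(1,1)$. Its Jacobian along the diagonal is
$$\begin{pmatrix}\lambda_1&1-\lambda_1\\ \lambda_2&1-\lambda_2\end{pmatrix}.$$
By (5), $\mathbf e=(1-\theta,-\theta)$ is an eigenvector, with eigenvalue $\lambda=\lambda_1-\lambda_2\in(-1,1)$.

Let $\Psi_l$ be the map $(\log f_{l+1},\log g_{l+1})\mapsto(\log f_l,\log g_l)$ defined by (1), and set
$$\Theta_l=\phi_l\,(1,1)+\frac\lambda{1-\lambda}\,\delta_l\,\mathbf e .$$
The function $\delta$ is constant on each patch up to $O(\varepsilon_l^3)$. So by (12), the two averages take $\Theta_{l+1}$ to
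$$\phi_l\,(1,1)+\Big(1+\frac\lambda{1-\lambda}\Big)\delta\,\mathbf e+O(\varepsilon_l^3).$$
Applying $(F,G)$ multiplies the $\mathbf e$ term by $\lambda$, with a Taylor error $O(\varepsilon_l^4)$. Therefore $\Psi_l(\Theta_{l+1})\simeq\Theta_l$.

**Step 4: summing the errors.** The map $\Psi_l$ preserves order and commutes with adding constants. It is therefore nonexpansive in the supremum norm (Crandall & Tartar, 1980). Since $\phi_L=0$,
$$\|(\log f_l,\log g_l)-\Theta_l\|_\infty\le C+C\sum_{j\ge l_0}\varepsilon_j^3\le C .$$
As $\delta_l$ is bounded, the theorem follows. □

## E Proof of Theorem 2

**The brightest pixel.** We first show that every $x\in\mathcal X_R$ satisfies
$$\max_ts(t)^2\le(\log R)^C\,\mathcal V^\alpha. \tag{13}$$
By Lemma 3(b) and (c),
$$\sum_{j=\ell}^{L-1}\max(-\Delta r_j)\le\tfrac D4\log\min(L,n^2)+C=\tfrac12\log\mathcal V+C.$$
So the exponential in (2), for $l=\ell$, is at most $C\mathcal V^{\theta(1-\theta)}$.

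Let $\nu$ be the law of $X_L-X_\ell$ on the torus, and let $|z|$ denote torus distance to $0$. Since $q_L(t+z)\ge\nu(z)q_\ell(t)$, Hölder's inequality gives
$$\mathbb E\Big(\frac{q_\ell(t)}{q_L(X_L)}\Big)^{\theta/2}\le\sum_z\nu(z)^{1-\theta/2}\le\Big(\sum_z\nu(z)e^{|z|/\sqrt L}\Big)^{1-\theta/2}\Big(\sum_ze^{-|z|/(\beta\sqrt L)}\Big)^{\theta/2}\le C\mathcal V^{\theta/2}.$$
Thus $B_\ell^2\le C\mathcal V^\alpha$, and Theorem 1 gives $e_\ell\le C\mathcal V^\alpha$. Now apply (6) with $S=\{t\}$ and $l=\ell$. Since $|S_\ell|\le(2k\ell+1)^D$, this proves (13).

**The background.** For the image in the theorem, the patch-norm ratio is at most $\sqrt{1+Kd/p}\le d$, and $\mu_x(0)\ge K/(K+1)$.

Average (7) over the torus with $l=L$. We have $r_0\ge0$, and $\Phi_L$ is a constant. The function $r_1$ vanishes outside $p$ pixels and is at most $\log d$, so its mean is $O(1)$. By concavity, the mean of $r_L$ is at most $\frac12\log(1+K)$. The AM–GM inequality therefore gives $\|s\|^2\ge dK^{-\theta}/C$. Together with (13), this is the bound on $\mu_s(0)$.

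**The two consequences.** Merging all pixels other than $0$ cannot increase relative entropy, so
$$\mathrm{KL}(\mu_x\|\mu_s)\ge\mu_x(0)\log\frac1{\mu_s(0)}-\log2 .$$
Taking $K=\log d$ gives the first claim. By Cauchy–Schwarz, the cosine is at most $\sqrt{\mu_s(0)}+\sqrt{1-\mu_x(0)}$, which gives the second. □

## F Proof of Theorem 3

Scale $x$ so that $\|x\|=1$. Each $q_l$ is then a probability distribution. Its entropy $H_l=-2\langle q_l,r_l\rangle$ is nondecreasing in $l$.

Pair (7) at $l=\ell$ with $2q_0$, omitting zero pixels, and apply Theorem 1:
$$\langle q_0,\log s^2\rangle\ge-H_0+(1-\theta)H_1+\theta H_\ell+2\langle q_\ell,\Phi_\ell\rangle-C\ge2\langle q_\ell,\log B_\ell\rangle-C .$$
Jensen's inequality in (2) gives
$$\kappa\log B_\ell\ge\theta r_\ell-\theta P^{L-\ell}r_L-2\theta(1-\theta)\sum_{j=\ell}^{L-1}P^{j-\ell}\Delta r_j. \tag{14}$$
Since relative entropy is nonnegative,
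$$-2\langle q_j,\Delta r_j\rangle=-\langle q_{j+1},\log q_j\rangle-H_j\ge H_{j+1}-H_j .$$
Pairing (14) with $q_\ell$ and telescoping yields
$$\kappa\langle q_\ell,\log B_\ell\rangle\ge\big(\tfrac\theta2+\theta(1-\theta)\big)(H_L-H_\ell)=\tfrac{\kappa\alpha}2(H_L-H_\ell).$$

Subadditivity of entropy gives $H_\ell\le H_0+D\log(2k\ell+1)\le H_0+C\log\log R$. Using $\|s\|^2\le Cd$, we conclude that
$$\mathrm{KL}(\mu_x\|\mu_s)=-H_0-\langle q_0,\log s^2\rangle+\log\|s\|^2\le\log d-(1-\alpha)H_0-\alpha H_L+C\log\log R .$$
This is the first inequality. The second follows from $H_0\ge0$ and from $H_L\ge\log\mathcal V-C$, which is implied by Lemma 3(d). □

## G Proof of Theorem 4

Take $R=\max(M,16)$, and let constants depend on $M$. Then $\ell$ and all $r_l$ are bounded.

By (1), $s(t)$ depends only on the pixels within distance $2kL$ of $t$. At a pixel as in the statement, it therefore equals its value for a constant image. That value is positive, and it is at most $C$ by Lemma 2.

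Now start the walk at $X_0=0$. By (7), Theorem 1 and (14),
$$\log s(0)\ge2\beta(1-\theta)\sum_{j=\ell}^{L-1}\mathbb E[-\Delta r_j(X_j)]-C .$$
By Step 2 of Appendix D, for $\ell\le j<L$,
$$\mathbb E\,r_{j+1}(X_{j+1})-\mathbb E\,r_j(X_j)=2\,\mathbb E\big[(\Delta r_j+\Gamma(r_j))(X_j)\big]+O(\varepsilon_j^3).$$
The left side telescopes to $O(1)$. Hence
$$\sum_j\mathbb E[-\Delta r_j(X_j)]\ge\sum_j\mathbb E\,\Gamma(r_j)(X_j)-C .$$

Let $\bar\nu_j$ be the law of the first coordinate of $X_j$. For $|t_1|\le kj$ only one edge is within reach, so
$$q_j(t)-q_j\big(t-(1,0,\dots,0)\big)=(M^2-1)\,\bar\nu_j(t_1).$$
Consequently $\mathbb E\,\Gamma(r_j)(X_j)\ge C^{-1}\sum_z\bar\nu_j(z)^3$. By Chebyshev's inequality, $\bar\nu_j$ puts mass at least $\frac12$ on $O(\sqrt j)$ points, so Hölder's inequality gives $\sum_z\bar\nu_j(z)^3\ge1/(Cj)$. Summing over $j$ gives $\log s(0)\ge\gamma\log L-C$ for some $\gamma>0$. □
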